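# On the Memory Lengths That Permit Deception in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opponent who best-responds to our last $m$ actions can sometimes be strung along forever, so that our advantage over every fixed mixed strategy keeps growing. Does a longer memory protect such an opponent? We call the set of vulnerable memory lengths the *deception spectrum* of the game, and we determine exactly which sets are spectra. In $2\times2$ games the spectrum has a closed form and is eventually periodic. In general, the spectra are precisely the unary context-sensitive languages, and each of them arises in a zero-sum game with integer payoffs in $[-21,1]$. For example, in one such game the opponent can be deceived if and only if its memory length is prime. Whether a game has any safe memory length is undecidable. We also give a $(1-\varepsilon)$-approximation algorithm against every memory-limited count-based learner, with running time polynomial in $m$ for fixed $\varepsilon$ and a fixed number of actions. This answers a question of Ahmadi, Blum, Chakarov and Dutz, who obtained the factor $1/2$. Our characterization rules out a fully polynomial scheme, even for one fixed game, unless $\mathsf{EXP}=\mathsf{NEXP}$.

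## 1 Introduction

In this paper, we study how the length of an opponent's memory determines whether it can be deceived. Ahmadi, Blum, Chakarov and Dutz [1] measure deception by the *deception bonus*: the amount by which a strategic player, the optimizer, can outperform the best announced mixed strategy. One of their opponents is limited-memory Empirical Risk Minimization, $\mathsf{ERM}_m$, which best-responds to the optimizer's last $m$ actions. A customer who consults a seller's last $m$ ratings behaves in this way.

The algorithms of [1] take $m$ as given. But someone chooses $m$, and may want to choose it so that deception does not pay. We therefore fix the game and vary the memory. Call $m$ *deceivable* if the bonus against $\mathsf{ERM}_m$ is unbounded above as the number of rounds grows, and *safe* otherwise. What can the set of deceivable lengths look like?

A first guess is that all sufficiently long memories behave alike. A more careful guess allows for rounding: the opponent only compares a few linear functions of action counts, so perhaps the answer is eventually periodic in $m$. The second guess is correct for $2\times2$ games. In larger games, the only restriction is that the set can be recognized in nondeterministic space $O(m)$.

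### 1.1 Our Contributions

We first solve $2\times2$ games, where one of five explicit cycles of actions is always optimal in the long run (Theorem 1).

Our main result characterizes the sets of deceivable memory lengths in all games (Theorem 2). It is also quantitative. If a linear bounded automaton needs $\tau(m)$ steps to accept $m$, then in a corresponding zero-sum game the long-run bonus per round is exactly
$$\frac{1}{m(\tau(m)+1)}.$$
It is zero when the automaton does not accept. A converse shows that this relation between bonus and running time is tight up to a polynomial.

We then turn to computation. We improve the $1/2$-approximation of [1] to a polynomial-time approximation scheme (Theorem 3). Finally, we derive undecidability results, and lower bounds that hold for a single fixed game (Theorem 4).

### 1.2 Related work

*Optimizing against Limited Memory.* The closest work is [1]. For a fixed number of actions, it gives exact and near-optimal algorithms that are exponential in $m$, and a $1/2$-approximation that is polynomial in $m$. It asks whether this factor can be improved. We use its description of long-run play as a maximum mean cycle. Earlier, Stone et al. [13] studied how to lead a limited-memory best responder in common-payoff games, including NP-hardness when the game is part of the input. Blum and Dutz [5] show how to beat such an opponent in certain games without observing payoffs.

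*The Effect of Memory Length.* Schneider and Vodrahalli [12] prove that learners who ignore the order of their last $m$ observations suffer constant regret per round on some sequence. Their benchmark is the learner's best fixed action, so this does not say when the optimizer beats commitment in a given game. Pei [11] studies equilibrium reputation when consumers see action counts over a window. In monotone-supermodular games he finds a cutoff above which longer memory permits worse equilibria for the consumers.

*Optimizing against Online Learners.* Deng, Schneider and Sivan [6] showed that mean-based learners can be made to concede more than the Stackelberg value. Finding the best play against full-memory learners is NP-hard in several settings [1,2,3,14]. Those reductions encode the instance in the game, whereas our complexity lower bounds fix the game. Columns that act as alarms against illegal play appear in [1,14], and we use this device too.

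*Periods of Tilings.* The model for our characterization is the theorem of Jeandel and Vanier [9] that the sets of horizontal periods of tiling systems are the unary languages in $\mathsf{NSPACE}(n)$. Our encoding of machines by tiles is standard, and our upper bound parallels theirs. The new step is to enforce a tiling through a game. The opponent cannot see the order of actions, the optimizer can break any rule at bounded cost, and one zero-sum matrix must both detect and punish violations.

## 2 Model

We use the model of [1]. The optimizer chooses among $k_A$ rows and the opponent among $k_B$ columns, for $T$ rounds. The utilities $u^A,u^B$ are rational and do not depend on $m$ or $T$. Let $H=\max u^A-\min u^A$, and write $\bar u^A$ for expected utility against a mixed action.

### 2.1 Opponent Strategies

The *window* of round $t$ consists of the optimizer's previous $\min(m,t-1)$ actions.

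**Definition 1 (Memory-limited learners).** A *count-based rule* $f_m$ maps the vector of action counts in the window to a mixed action. The rule $\mathsf{ERM}_m$ chooses the column with the largest total $u^B$ against the window, taking the leftmost in case of a tie.

As in [1], running times assume that $f_m$ can be evaluated in time $O(k_Ak_B)$.

### 2.2 The Deception Rate and the Deception Spectrum

Let $\mathsf{Val}$ be the Stackelberg value: the largest payoff of a mixed strategy against a best response to it. It is rational, and in zero-sum games it equals the minimax value. Let $\mathsf{OPT}(m,T)$ be the largest total payoff against $\mathsf{ERM}_m$. The deception bonus is $\mathsf{OPT}(m,T)-T\cdot\mathsf{Val}$.

A *cycle* is a nonempty word $w$ of optimizer actions, repeated forever in both directions, so that every window has length $m$. Its *gain* $g(w)$ is the optimizer's payoff over one period. It is *profitable* if $g(w)>|w|\cdot\mathsf{Val}$.

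**Definition 2 (Rate and spectrum).** Let $\rho_m=\max_w g(w)/|w|$. The *deception rate* is $\delta_m=\rho_m-\mathsf{Val}$. The *deception spectrum* is $\{m\ge1:\delta_m>0\}$.

Cycles are closed walks in the graph whose vertices are the $k_A^m$ possible windows. Closed walks decompose into simple ones, so the maximum is attained with $|w|\le k_A^m$. The next lemma shows that the spectrum is exactly the set of deceivable lengths.

**Lemma 1.** *We have $|\mathsf{OPT}(m,T)-T\rho_m|\le mH$. If $\delta_m>0$, some profitable cycle has length at most $\min(k_A^m,\ 1+2mH/\delta_m)$.*

*Proof.* Changing the history before a word affects only its first $m$ payoffs. Hence an optimal word $w$ of length $T$ satisfies
$$\mathsf{OPT}(m,T)-mH\le g(w)\le T\rho_m.$$
By averaging, some $T$ consecutive rounds of an optimal cycle earn at least $T\rho_m$. Playing those actions from the start gives $\mathsf{OPT}(m,T)\ge T\rho_m-mH$. Together these bounds give $g(w)\ge T\rho_m-2mH$, so $w$ is profitable once $T>2mH/\delta_m$. ∎

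## 3 Structural Properties of Small Games

We start with an example in which one additional round of memory changes the outcome completely.

**Table 1.** A game whose deception rate oscillates.

| | $c$ | $b_1$ | $b_0$ |
|---|---|---|---|
| $a_1$ | $(-1,1)$ | $(0,2)$ | $(0,0)$ |
| $a_0$ | $(1,1)$ | $(0,0)$ | $(0,2)$ |

**Proposition 1.** *The deception rate need not be monotone in $m$, and need not converge.*

*Proof.* In Table 1, column $c$ is a best response only to the uniform strategy, so $\mathsf{Val}=0$. For odd $m$ no full window is balanced, and $\delta_m=0$. For even $m$, consider the cycle $a_1^{m/2}a_0^{m/2+1}$. Each window is one full period with the current action removed. It is therefore balanced whenever the current action is $a_0$, which gives $\delta_m>1/2$. ∎

In $2\times2$ games, a cycle of length $m+1$ is the only form of deception we need to consider. If the opponent plays the same column on all full windows, that column is a best response to every strategy and the spectrum is empty.

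Otherwise, call the left column $b_1$ and the right column $b_0$. Name the rows so that $b_1$ is a best response to $a_1$ and $b_0$ is the unique best response to $a_0$. Let $\theta\in(0,1]$ be the probability of $a_1$ that makes the opponent indifferent. On full windows, $\mathsf{ERM}_m$ plays $b_1$ exactly when $a_1$ occurs at least $\ell=\lceil\theta m\rceil$ times.

**Theorem 1.** *In such a $2\times2$ game, $\rho_m$ is attained by one of the cycles*
$$a_0,\qquad a_1,\qquad a_1^{\ell}a_0^{m-\ell},\qquad a_1^{\ell-1}a_0^{m+1-\ell},\qquad a_1^{\ell}a_0^{m+1-\ell}.$$
*The length $m$ is deceivable if and only if*
$$\ell\,u^A(a_1,b_0)+(m+1-\ell)\,u^A(a_0,b_1)>(m+1)\,\mathsf{Val}.\tag{1}$$
*In particular, every $2\times2$ game has an eventually periodic spectrum.*

The proof is in Appendix A. As an example, suppose the opponent earns $1$ when the indices of the two actions match and $0$ otherwise. Suppose the optimizer earns $1$ at $(a_0,b_1)$ and $-1$ elsewhere. Then $\theta=1/2$ and $\mathsf{Val}=0$, and (1) holds exactly for even $m$.

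## 4 Characterizing Deception Spectra

A *linear bounded automaton* (LBA) is a nondeterministic one-tape Turing machine that recognizes the first and last cells of its input and never leaves the input. We run LBAs on inputs $1^m$, starting at the first cell. Let $\tau_M(m)$ be the least number of steps in an accepting computation of $M$, or $\infty$ if there is none.

We call $D\subseteq\{1,2,\dots\}$ *context-sensitive* if $\{1^m:m\in D\}$ is a context-sensitive language. By Kuroda's theorem [10], this holds exactly when some LBA accepts that language. By standard tape compression, an LBA can simulate any nondeterministic $O(m)$-space machine with polynomial slowdown.

**Theorem 2.** *A set of positive integers is a deception spectrum if and only if it is context-sensitive. More precisely:*

*(a) For every game there is an LBA $M$ that accepts its spectrum, with $\tau_M(m)\le\mathrm{poly}(m,1/\delta_m)$ for all deceivable $m$.*

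*(b) From any LBA $M$ one can compute a zero-sum game, with value $0$ and integer optimizer payoffs in $[-21,1]$, such that for every $m\ge1$,*
$$\delta_m=\frac1{m(\tau_M(m)+1)}\qquad(\text{where }1/\infty=0).$$

The rates in (b) are small when the machine is slow. Part (a) shows that this is unavoidable, since any game with the same spectrum and large rates would yield a fast LBA.

**Corollary 1.**

1. *The primes are the spectrum of a zero-sum game, with $\delta_p\ge p^{-O(1)}$ for every prime $p$.*
2. *Every spectrum of a general-sum game is also the spectrum of a zero-sum game.*
3. *For every game, there is a zero-sum game whose deceivable lengths are exactly the safe lengths of the first.*

*Proof.* For the first statement, apply Theorem 2(b) to trial division. The second combines (a) and (b). The third also uses the closure of nondeterministic linear space under complement [8,15]. ∎

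We describe the construction here and complete the proof of Theorem 2 in Appendix B. The idea is to make the optimizer's actions the edges of a directed graph. If the window is a walk from $p$ to $q\ne p$, then in-degree minus out-degree equals $1$ at $q$, equals $-1$ at $p$, and vanishes elsewhere. The counts therefore reveal both the current vertex and the vertex visited $m$ rounds ago. If we write the walk in lines of width $m$, these two vertices are vertical neighbors, and the opponent can compare them.

### 4.1 From Machines to Graphs

A *tile system* is a finite set $\Gamma$ with a horizontal relation $\to$ and a vertical relation $\uparrow$. Some tiles are designated *left* and some *right*, possibly both. Some left tiles are designated *start* tiles.

A *line* of width $m$ is a sequence $\gamma_1\to\dots\to\gamma_m$ in which $\gamma_1$ is a left tile, and $\gamma_j$ is a right tile exactly when $j=m$. It is *initial* if $\gamma_1$ is a start tile. A *stack* is a sequence of lines of equal width in which each line $\gamma$ and its successor $\gamma'$ satisfy $\gamma_j\uparrow\gamma'_j$ for all $j$.

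**Lemma 2.** *From $M$ one can compute a tile system in which $\gamma\to\gamma$ never holds and, for every $m$:*

*(i) in any stack of width $m$, the indices of distinct initial lines differ by at least $\tau_M(m)+1$;*

*(ii) if $\tau_M(m)<\infty$, there is a two-way infinite stack of width $m$ and period $\tau_M(m)+1$ that contains an initial line.*

Form a directed graph on $\Gamma\times\mathbb Z_3$, and call the second coordinate of a vertex its *phase*. There are two kinds of edges.

- An *inner* edge goes from $(\gamma,i)$ to $(\gamma',i)$ whenever $\gamma\to\gamma'$ and $\gamma$ is not a right tile.
- A *crossing* edge goes from $(\gamma,i)$ to $(\gamma',i+1)$ whenever $\gamma$ is a right tile and $\gamma'$ is a left tile.

The graph has no loops. An *end vertex* is one whose tile is a right tile, so the crossing edges are exactly the edges leaving end vertices. Let $N(q)$ be the set of out-neighbors of $q$.

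A pair $(p,q)$ is *compatible* if $p=(\gamma,i-1)$ and $q=(\gamma',i)$ with $\gamma\uparrow\gamma'$. It is *forbidden* if it is not compatible and $p\notin N(q)\cup\{q\}$.

### 4.2 The Zero-Sum Game

The optimizer has one action for each edge, and one more action called $\mathsf{Rest}$. For an edge $e$, directed from its tail to its head, define:

- $r(e)=1$ if $e$ is a crossing edge whose head carries a start tile, and $0$ otherwise;
- $\partial_q(e)=\mathbf 1[\mathrm{head}(e)=q]-\mathbf 1[\mathrm{tail}(e)=q]$, and $\partial_S=\sum_{q\in S}\partial_q$;
- $\iota_q(e)=1$ if $q$ is an end vertex, $\mathrm{tail}(e)\ne q$, and $\mathrm{head}(e)$ lies outside the phase of $q$, and $0$ otherwise.

The payoff of edge $e$ against column $b$ is
$$u^A(e,b)=r(e)-9+3\kappa_b(e),$$
with $\kappa_b$ as in Table 2. We set $u^B=-u^A$.

**Table 2.** The opponent's columns, in tie-breaking order. The order within each family is arbitrary.

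| Column $b$ | $\kappa_b(e)$ | $u^A(\mathsf{Rest},b)$ |
|---|---|---|
| $\mathsf{Null}$ | $0$ | $0$ |
| $\mathsf{Follow}_q$, for each vertex $q$ | $-3\partial_q(e)+\iota_q(e)$ | $1$ if $q$ is an end vertex, else $0$ |
| $\mathsf{Check}_{p,q}$, for each forbidden pair | $-3\partial_q(e)+\partial_p(e)-\partial_{N(q)}(e)$ | $0$ |
| $\mathsf{Phase}_q$, for each end vertex $q$ | $-3\partial_q(e)-\mathbf 1[\mathrm{tail}(e)=q]$ | $0$ |

In the intended play, the optimizer walks through a stack while the opponent plays $\mathsf{Follow}_q$ at the current vertex $q$. The optimizer earns $1$ each time the machine accepts and restarts. The $\mathsf{Check}$ columns enforce the vertical relation. The $\mathsf{Phase}$ columns prevent the optimizer from fitting several shorter lines into one window, which would run the machine on the wrong input.

## 5 An Approximation Scheme for Memory-Limited Count-Based Learners

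Although the sign of $\delta_m$ can encode a long computation, near-optimal play can be found efficiently. In this section the opponent uses any count-based rule $f_m$, and $\mathsf{OPT}$ denotes the optimal expected payoff against it. As in [1], the optimizer's payoffs are assumed nonnegative.

**Theorem 3.** *Let $0<\varepsilon<1$ and $L=\lceil1/\varepsilon\rceil$. A sequence with expected payoff at least $(1-\varepsilon)\mathsf{OPT}$ can be computed in time*
$$O\!\left(L^2\,k_A^{L+1}\,k_B\,(m+1)^{2(k_A-1)L+1}\right).$$
*The output consists of a prefix, a word to repeat, and a suffix, each of length at most $Lm$.*

A dynamic program that moves forward in time has to store the order of the window, in order to know which action leaves next. We avoid this by building $L$ consecutive blocks of length $m$ simultaneously. An action entering the window is then chosen together with the action it displaces.

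*Dynamic Program for $L$ blocks.* Given weights $\omega_1,\dots,\omega_{Lm}\in\{0,1\}$, we maximize the weighted payoff of a word of length $Lm$ played from the empty history.

Enumerate the count vectors $Y^1,\dots,Y^L$ of its blocks. For each choice, a state is a tuple $(s,y^1,\dots,y^L)$, where $y^j\le Y^j$ counts the first $s$ actions of block $j$. A transition appends one action $\alpha_j$ to each block $j$ and earns
$$\sum_{j=1}^L\omega_{(j-1)m+s+1}\;\bar u^A\!\left(\alpha_j,\ f_m(Y^{j-1}-y^{j-1}+y^j)\right),\tag{2}$$
where $Y^0=y^0=0$. Find a maximum-weight path from the zero state to $(m,Y^1,\dots,Y^L)$, and keep the best result over all choices of the $Y^j$.

To handle long horizons we use the shifting technique of Hochbaum and Maass [7] and Baker [4]. The odd and even blocks of [1] are its case $L=2$.

**Algorithm 1.**

1. Divide the horizon into blocks of length $m$, the last possibly shorter.
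2. For each $\sigma\in\{1,\dots,L\}$, give weight $0$ to the blocks with index congruent to $\sigma$ modulo $L$, and weight $1$ to the others. Cut the horizon just before each block of weight $0$. Solve each distinct segment by the dynamic program, padding short segments at the end with rounds of weight $0$.
3. Return the concatenated solution for the $\sigma$ with the largest weighted payoff.

The analysis is in Appendix C. With all weights equal to $1$, the dynamic program also computes $\mathsf{OPT}(m,Lm)$ exactly. By Lemma 1, this determines $\delta_m$ to within $H/L$.

## 6 Hardness Results

Theorem 2 turns lower bounds for machines into lower bounds for deception. The following statements are proved in Appendix D.

**Theorem 4.** *The following hold for zero-sum games with integer optimizer payoffs in $[-21,1]$.*

*(a) It is undecidable whether a given game has a safe memory length. It is also undecidable whether it has a deceivable one.*

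*(b) There is a fixed game in which every $m$ is deceivable, but every profitable cycle has length at least $m2^m$.*

*(c) There is a fixed game for which deciding whether $m$, written in binary, is deceivable is $\mathsf{EXPSPACE}$-complete.*

*(d) There is a fixed game for which $\mathsf{OPT}(m,T)$ cannot be computed in time $\mathrm{poly}(m,T)$ unless $\mathsf{EXP}=\mathsf{NEXP}$. Under the same assumption, the running time in Theorem 3 cannot be improved to $\mathrm{poly}(m,T,1/\varepsilon)$, even for a fixed game.*

Against an opponent with unlimited memory, every fixed game can be solved exactly in time $\mathrm{poly}(T)$ [1, Theorem 1]. Part (d) therefore shows that a forgetful opponent is harder to exploit optimally, unless $\mathsf{EXP}=\mathsf{NEXP}$.

## 7 Discussion and Future Work

We determined which sets of memory lengths can permit deception. In $2\times2$ games, one inequality decides whether a length is safe. In general, the safe lengths can form any context-sensitive set, and no algorithm can tell whether one exists. For a given length and a fixed number of actions, however, the deception rate can be estimated to any fixed accuracy in polynomial time.

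*Open questions and future work.* Our construction uses exact payoffs and the fixed tie-breaking order of the model. We do not know whether almost every game has a finite or cofinite spectrum. We also do not know whether the spectrum must be eventually periodic when the positive rates are bounded away from zero. Finally, what is the smallest game whose spectrum is not eventually periodic?

## A Proof from Section 3

*Proof of Theorem 1.* Put $\ell'=m+1-\ell$. The opponent plays $b_1$ exactly when, reading backward through the history, we meet $\ell$ copies of $a_1$ before we meet $\ell'$ copies of $a_0$. This description is symmetric under exchanging the indices $0,1$ together with $\ell,\ell'$.

Fix a cycle, and let $n_{ij}$ count the rounds with outcome $(a_i,b_j)$ in one period. We claim that
$$\ell n_{01}-\ell'n_{10}\le(\ell'-1)n_{11},\qquad \ell'n_{10}-\ell n_{01}\le(\ell-1)n_{00}.\tag{3}$$
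By symmetry it suffices to prove the first inequality, which is trivial if $a_1$ never occurs.

Otherwise, number the occurrences of $a_1$. Let $S_i$ count the $(a_0,b_1)$ rounds between occurrences $i-\ell$ and $i$. Reading backward from the last such round, if there is one, we meet the other $S_i-1$ before meeting $\ell$ copies of $a_1$. The response in that round is $b_1$, so $S_i\le\ell'$. If occurrence $i$ is itself answered by $b_1$, reading backward from it gives $S_i\le\ell'-1$.

Every $(a_0,b_1)$ round is counted by exactly $\ell$ of the $S_i$. Summing over one period gives $\ell n_{01}\le(\ell'-1)n_{11}+\ell'n_{10}$, as claimed.

The fifth cycle has $(n_{10},n_{01})=(\ell,\ell')$ and no other outcomes. Subtract from $(n_{ij})$ the largest real multiple of this vector that leaves all entries nonnegative. This preserves (3), and by symmetry we may assume that the remainder has $n_{10}=0$. Then $\ell n_{01}\le(\ell'-1)n_{11}$. The third cycle has $(n_{11},n_{01})=(\ell,\ell'-1)$, so the remainder is a nonnegative combination of the outcome vectors of the first three cycles. Gain and length are linear in $(n_{ij})$, so one of the five cycles is optimal.

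In each of the first four cycles, the opponent plays a constant best response to the cycle's action frequencies. These cycles are not profitable, and (1) says that the fifth is. Finally, $\ell$ is affine in $m$ on each residue class modulo the denominator of $\theta$. On each class, (1) is therefore eventually true or eventually false. ∎

## B Proofs from Section 4

### B.1 Every Spectrum Is Context-Sensitive

*Proof of Theorem 2(a).* The machine guesses a window of $m$ actions and stores a copy. It then guesses at most $k_A^m$ further actions, one at a time. It maintains the current window, a step counter, and the running sum of the payoffs minus $\mathsf{Val}$ per round. It accepts if the window returns to the stored copy with a positive sum.

Acceptance is possible exactly when there is a profitable cycle. All stored quantities take $O(m)$ bits, and each guessed action takes $\mathrm{poly}(m)$ time to process. Lemma 1 gives the bound on $\tau_M(m)$. ∎

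### B.2 The Tile System

*Proof of Lemma 2.* By duplicating the start state, we may assume that no move enters it. This does not change $\tau_M$. Write a configuration as a word of $m$ cells. Each cell records its tape symbol, whether it is first or last, and the machine's state if the head is there. Let $C_0$ be the initial configuration of length $m$.

Write $C\vdash C'$ if $C'$ follows from $C$ by one move, or if $C$ is accepting and $C'=C_0$. In both cases, also require $C=C_0$ if $C$ contains the start state. Over all $m$, the words of cell pairs that spell some $C\vdash C'$ form a regular language. Take a deterministic finite automaton for it whose states also record the parity of the number of letters read.

The tiles are the transitions $(z,(x,y),z')$ of this automaton, omitting those where $x$ is a last cell and $z'$ is not accepting. A tile is left if $z$ is the automaton's initial state, and right if $x$ is a last cell. A left tile is a start tile if $x$ contains the start state of $M$. Put $\gamma\to\gamma'$ if the target state of $\gamma$ is the source state of $\gamma'$. Parity excludes $\gamma\to\gamma$. Put $\gamma\uparrow\gamma'$ if the cell $y$ of $\gamma$ equals the cell $x$ of $\gamma'$.

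Lines of width $m$ are now exactly the accepting runs on steps $C\vdash C'$. A line is initial exactly when $C=C_0$, and stacks are chains of consecutive steps. A chain from $C_0$ can return to $C_0$ only by reaching an accepting configuration and then restarting, which proves (i). Repeating a shortest accepting computation followed by a restart proves (ii). ∎

### B.3 The Opponent's Responses

Call a round *good* if, for some $q$, the opponent plays $\mathsf{Follow}_q$ and the optimizer plays an edge with tail $q$. Call every other round in which an edge is played *bad*. Rounds with $\mathsf{Rest}$ are neither.

**Lemma 3.** *Good rounds pay $r(e)$, and bad rounds pay at most $-2$. All optimizer payoffs are integers in $[-21,1]$, and $\mathsf{Val}=0$.*

*Proof.* If $\mathrm{tail}(e)=q$, then $\kappa_b(e)=3$ for $b=\mathsf{Follow}_q$, and $\kappa_b(e)=2$ for $b=\mathsf{Phase}_q$ or $b=\mathsf{Check}_{p,q}$. The last case uses $p\notin N(q)\cup\{q\}$ and the absence of loops. If $\mathrm{tail}(e)\ne q$, all three have $\kappa_b(e)\le2$, as does $\mathsf{Null}$. This proves the first sentence.

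If $\mathrm{head}(e)=q$, then $\partial_{N(q)}(e)\le0$, so these three columns have $\kappa_b(e)\ge-4$. Otherwise they have $\kappa_b(e)\ge-2$. This gives the range of payoffs. Finally, $\mathsf{Rest}$ guarantees at least $0$ and $\mathsf{Null}$ concedes at most $0$. ∎

Extend functions of edges additively to windows, with value $0$ on $\mathsf{Rest}$. Define the *cost* of column $b$ on a window $W$ as
$$\frac13\sum_{a\in W}\bigl(u^A(a,b)-u^A(a,\mathsf{Null})\bigr).$$
The opponent plays the leftmost column of minimum cost. The cost equals $\kappa_b(W)$, except that $\mathsf{Follow}_q$ for an end vertex $q$ costs an additional $1/3$ for each $\mathsf{Rest}$ in $W$.

**Lemma 4.** *Suppose the opponent plays $\mathsf{Follow}_q$ on a window $W$.*

*(i) We have $\partial_q(W)\ge1$.*

*(ii) If $q$ is an end vertex of phase $i$, then $W$ consists only of edges with heads in phase $i$, and at least one of them is a crossing edge.*

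*Proof.* The leftmost column $\mathsf{Null}$ has cost $0$, so $\mathsf{Follow}_q$ has negative cost. That cost is at least $-3\partial_q(W)$, which proves (i).

For (ii), subtract the cost of $\mathsf{Phase}_q$ from that of $\mathsf{Follow}_q$. The difference is the number of edges in $W$ with head outside phase $i$, plus one third of the number of $\mathsf{Rest}$ actions. It cannot be positive, so both numbers are zero.

All endpoints of edges in $W$ thus lie in phases $i-1$ and $i$. Since $N(q)$ lies in phase $i+1$, we get $\partial_{N(q)}(W)=0$. For each $p\ne q$ in phase $i$, the pair $(p,q)$ is forbidden, and comparison with $\mathsf{Check}_{p,q}$ gives $\partial_p(W)\ge0$. By (i), the sum of $\partial_v(W)$ over all vertices $v$ in phase $i$ is positive. This sum is the number of crossing edges in $W$. ∎

**Lemma 5.** *Let the window $W$ be a walk from $p$ to $q$ with exactly one crossing edge.*

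*(i) If the opponent plays any $\mathsf{Follow}$ column, then $(p,q)$ is compatible.*

*(ii) Suppose $(p,q)$ is compatible and, if $q$ is an end vertex, that the crossing edge comes first in $W$. Then the opponent plays $\mathsf{Follow}_q$.*

*Proof.* The phase of $p$ precedes that of $q$, so $p\notin N(q)\cup\{q\}$. Also $\partial_q(W)=1$, $\partial_p(W)=-1$, and $\partial_v(W)=0$ for every other $v$.

For (i), Lemma 4(i) leaves only $\mathsf{Follow}_q$, whose cost is at least $-3$. If the pair were not compatible, it would be forbidden, and $\mathsf{Check}_{p,q}$ would cost $-4$.

For (ii), if $q$ is an end vertex then all heads in $W$ lie in its phase. Hence $\mathsf{Follow}_q$ costs $-3$ in every case, and so does $\mathsf{Phase}_q$ when it exists. Each $\mathsf{Check}_{p',q}$ has $p'\ne p$ and also costs $-3$. For $q'\ne q$, the columns $\mathsf{Follow}_{q'}$, $\mathsf{Check}_{p',q'}$ and $\mathsf{Phase}_{q'}$ cost at least $0$, $-2$ and $-1$ respectively. So $\mathsf{Follow}_q$ is the leftmost minimizer. ∎

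### B.4 Proof of Theorem 2(b)

Fix $m$ and write $\tau=\tau_M(m)$. By Lemma 3, $\delta_m=\rho_m$.

**Lower bound.** Always playing $\mathsf{Rest}$ gives $\rho_m\ge0$. If $\tau<\infty$, take the stack from Lemma 2(ii) and assign the phases $0,1,2,0,\dots$ to its successive lines. Reading the lines in order gives a periodic walk.

Each window of this walk runs from a vertex of one line to the vertex in the same position of the next. If it finishes at an end vertex, it begins with the crossing edge. By Lemma 5(ii), every round is good. The optimizer earns $1$ in every $m(\tau+1)$ rounds, as required.

**Upper bound.** Let $(w_t)_{t\in\mathbb Z}$ be any cycle. Call round $t$ a *checkpoint* if it is not bad and the opponent plays $\mathsf{Follow}_q$ for an end vertex $q$. Checkpoints pay at most $1$, bad rounds pay at most $-2$, and all other rounds pay $0$.

*Step 1: distinct checkpoints are at least $m$ rounds apart.* Suppose $s<t<s+m$ are both checkpoints. Then $w_{s-1}$ and $w_s$ lie in the window of $t$. By Lemma 4(ii) at $t$, they are edges with heads in the same phase.

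On the other hand, round $s$ is then good, so $w_s$ leaves an end vertex of some phase $i$ and has its head in phase $i+1$. By Lemma 4(ii) at $s$, the head of $w_{s-1}$ is in phase $i$. This is a contradiction.

In particular, distinct checkpoints have disjoint windows. Call a checkpoint *clean* if its window contains no bad round.

*Step 2: the window of a clean checkpoint spells a line.* Let $t$ be clean, with response $\mathsf{Follow}_q$ and $q$ in phase $i$. By Lemma 4(ii), every round in its window is good, every head is in phase $i$, and some edge is crossing. A good round with a crossing edge is a checkpoint. By Step 1, the only crossing edge in the window is $w_{t-m}$. So $t-m$ is a checkpoint, and its end vertex has phase $i-1$.

We show by induction on $s\in(t-m,t]$ that $w_{t-m},\dots,w_{s-1}$ is a walk, and that the response in round $s$ is $\mathsf{Follow}_v$ for its last vertex $v$. For $s=t-m+1$ the sequence is a single edge, hence a walk.

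Suppose it is a walk for a given $s$. The remaining actions in the window of $s$ belong to the window of checkpoint $t-m$. By Lemma 4(ii), their endpoints lie in phases $i-2$ and $i-1$. Thus $v$ is the only vertex of phase $i$ at which $\partial$ is positive on the window of $s$.

The response in round $s$ is $\mathsf{Follow}_{q'}$ for some $q'$ in phase $i$. Indeed, for $s<t$ the vertex $q'$ is the tail of the inner edge $w_s$, and for $s=t$ it is $q$. Lemma 4(i) gives $q'=v$. When $s<t$, this means that $w_s$ extends the walk, which completes the induction.

The window of $t$ is therefore one crossing edge followed by $m-1$ inner edges, forming a walk to the end vertex $q$. The tiles at the heads of these edges form a line of width $m$. That line is initial exactly when round $t-m$ pays $1$.

*Step 3: successive clean checkpoints give successive lines of a stack.* Suppose $t$ and $t+m$ are clean checkpoints. Round $t$ is good, so $w_t$ starts where $w_{t-1}$ ends, and the two windows join into one walk.

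For $1\le j\le m$, the window of round $t+j$ is a walk from the $j$th vertex of the first line to the $j$th vertex of the second. Its only crossing edge is $w_t$. The opponent plays a $\mathsf{Follow}$ column in round $t+j$, since that round is good or a checkpoint. By Lemma 5(i), the two vertices are compatible.

*Step 4: counting.* Consider $n$ consecutive rounds, of which $\beta$ are bad. List the checkpoints among them in order. Divide this list into *chains*, starting a new chain at the first checkpoint and at every later checkpoint that is not clean. The windows of these later checkpoints are disjoint, lie within the $n$ rounds, and each contain a bad round. Hence there are at most $\beta+1$ chains.

By Steps 1 and 2, a chain has the form $t,t+m,\dots,t+km$ for some $k\ge0$. By Step 3, the windows of its last $k$ checkpoints spell a stack. Lemma 2(i) allows at most $1+k/(\tau+1)$ initial lines in this stack, which bounds the payoff of the first $k$ checkpoints. The last checkpoint pays at most $1$. The checkpoints of the chain therefore pay at most $2+k/(\tau+1)$ in total.

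The values of $k$ sum to at most $n/m$. So the payoff over all $n$ rounds is at most
$$2(\beta+1)+\frac n{m(\tau+1)}-2\beta=\frac n{m(\tau+1)}+2.$$
Dividing by $n$ and letting $n\to\infty$ gives $\rho_m\le1/(m(\tau+1))$, including when $\tau=\infty$. ∎

## C Proof from Section 5

*Proof of Theorem 3.* **Correctness.** For fixed $Y^1,\dots,Y^L$, paths in the dynamic program correspond bijectively to words with these block counts. The window of position $s+1$ in block $j$ consists of the first $s$ actions of that block and, for $j>1$, the last $m-s$ actions of block $j-1$. Its count vector is $Y^{j-1}-y^{j-1}+y^j$. Summing (2) along a path therefore gives the weighted payoff of the corresponding word.

Fix $\sigma$. Every segment, except possibly the one that starts the game, begins with a block of weight $0$. Hence every round of weight $1$ has its whole window inside its own segment. Solving the segments separately thus maximizes the weighted payoff over the entire horizon.

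Each round has weight $0$ for exactly one value of $\sigma$. For some $\sigma$, an optimal sequence therefore has weighted payoff at least $(1-1/L)\mathsf{OPT}$. The algorithm attains at least this weighted payoff. Its true payoff is no smaller, since payoffs are nonnegative.

**Time Complexity.** There are at most $(m+1)^{(k_A-1)L}$ choices of block counts. Each gives an acyclic graph with at most $(m+1)^{(k_A-1)L+1}$ states and at most $k_A^L$ transitions per state. Evaluating (2) takes time $O(Lk_Ak_B)$. For each $\sigma$, all segments other than the first and last pose the same problem. So at most $3L$ runs of the dynamic program are needed, and multiplying these bounds gives the stated time. ∎

## D Proof from Section 6

*Proof of Theorem 4.* In each part we apply Theorem 2(b) to a suitable LBA.

(a) Given a Turing machine $X$, let $D$ be the set of $m$ such that $X$ halts on the empty input within $m$ steps. LBAs for $D$ and for its complement can be computed from $X$. The first resulting game has a deceivable length exactly when $X$ halts. The second has a safe length exactly when $X$ halts.

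(b) Use an LBA that counts through all binary strings of length $m$ and then accepts. Then $0<\delta_m\le1/(m2^m)$. A profitable cycle $w$ has a positive integer gain, so $1\le g(w)\le|w|\delta_m$.

(c) For a binary language $K$, let $D_K$ be the set of integers with binary expansion $1x$ for some $x\in K$. By padding, there is an $\mathsf{EXPSPACE}$-complete language $K\in\mathsf{DSPACE}(2^n)$. An integer $m$ with expansion $1x$ satisfies $2^{|x|}\le m<2^{|x|+1}$, so an LBA accepts $D_K$. This gives hardness. Membership in $\mathsf{EXPSPACE}$ follows from Theorem 2(a) and Savitch's theorem.

(d) By padding, there is a $\mathsf{NEXP}$-complete language $K\in\mathsf{NTIME}(2^n)$. Some LBA accepts $D_K$ with $\tau_M(m)\le\pi(m)$ on $D_K$, where $\pi$ is a polynomial with nonnegative integer coefficients. Set
$$T=m(\pi(m)+1)(44m+1).$$
Since $H\le22$, Lemma 1 gives $\mathsf{OPT}(m,T)\ge22m+1$ for $m\in D_K$, and $\mathsf{OPT}(m,T)\le22m$ otherwise. An algorithm running in time $\mathrm{poly}(m,T)$ would therefore decide $K$ in time $2^{O(n)}$, giving $\mathsf{EXP}=\mathsf{NEXP}$.

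Finally, add $21$ to the optimizer's payoffs and leave the opponent's unchanged. The optimizer's payoffs are now integers in $[0,22]$, and the optimal sequences are the same. With $\varepsilon=1/(23T)$, a $(1-\varepsilon)$-approximate sequence loses less than $1$, so it is optimal. A scheme running in time $\mathrm{poly}(m,T,1/\varepsilon)$ would thus compute $\mathsf{OPT}(m,T)$ in time $\mathrm{poly}(m,T)$. ∎
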